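# The limits of efficient column selection in weakly coherent matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted invertibility, spectral sparsification, maximum volume and optimal design all ask for columns of a given matrix with a good spectrum. The best polynomial-time guarantees for these problems match the spectrum of independent random columns. We prove that this cannot be improved unless P = NP, even when the matrix has small coherence and contains an orthonormal basis. In particular, Nikolov's factor $e^{n/2}$ for the largest subdeterminant has the optimal base, and the Spielman–Srivastava and Batson–Spielman–Srivastava constants are exact computational thresholds. For square submatrices, we also show that the best smallest singular value is NP-hard to approximate within $n^{1/2-\varepsilon}$, under randomised reductions.

## 1 Introduction

*Every input matrix $X$ is real, of size $n\times p$, with rational entries and columns $X_j$ of unit Euclidean norm.*

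### 1.1 Background on spectral column selection

The restricted invertibility theorem of Bourgain and Tzafriri [4] produces many columns of $X$ whose smallest singular value is bounded below. Spielman and Srivastava [24] made it constructive by appending one column at a time. Chrétien and Ho [5] proposed a cheaper greedy rule for matrices of small coherence, and asked how coherence can be exploited in fast selection procedures.

A natural benchmark is given by $s=\theta n$ independent uniform unit vectors. The spectrum of the sum of their outer products converges to the Marchenko–Pastur law $\mathrm{MP}_\theta$, whose edges are $(1\pm\sqrt\theta)^2$. We write
$$m_\theta(x)=\int\frac{d\mathrm{MP}_\theta(\lambda)}{x+\lambda},\qquad x>0 .$$
The number $\alpha=1-xm_\theta(x)$ is the unique root in $(0,\min(1,\theta))$ of
$$(1-\alpha)(\theta-\alpha)=x\alpha. \tag{1}$$

The guarantees for restricted invertibility [24], sparsification [3], maximum volume [18] and optimal design [15, 19, 23] all tend to the values taken on this benchmark. We ask whether an efficient algorithm can do better when a much better selection exists.

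### 1.2 Previous approaches to lower bounds

Çivril and Magdon-Ismail [6] used exact covers to prove that several selection criteria are NP-hard to optimise; see also [13]. Maximum volume is hard to approximate within an exponential factor with a small base [7, 8, 14], whereas Nikolov's algorithm [18] has base $\sqrt e$. Constant-factor hardness is known for A-optimal design [19] and for Weaver's discrepancy problem [25]. Integrality gaps, such as those in [19], concern only a particular relaxation. To our knowledge, no matching hardness result was known for the guarantees listed above.

### 1.3 Coherence

The coherence of $X$ is $\mu(X)=\max_{j\ne k}|\langle X_j,X_k\rangle|$. When it is small, all small submatrices are well conditioned. Our results show that it does not help to beat the benchmark once a fixed proportion of $n$ columns is required.

### 1.4 Contribution of the paper

We prove that it is NP-hard to distinguish a matrix containing an orthonormal basis from a matrix in which no selection beats the benchmark. A single reduction treats the extreme eigenvalues, the determinant and the trace of the inverse.

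The reduction is a noncommutative version of Feige's partition systems [10], with random orthogonal decompositions in place of independent partitions. Its analysis uses integration by parts on the orthogonal group, as in [20], and Dyson equations, as in [1]. Reading spectral edges from real solutions of such equations is in the spirit of Lehner's formula [16].

## 2 Main results

Theorem 1 is the main result. It rests on the random matrix estimate of Theorem 2 and is proved in Section 3. Theorem 3 gives a polynomial gap for square submatrices by a separate argument.

### 2.1 Selecting a proportional number of columns

An *$s$-selection* is a vector $c\in[0,\infty)^p$ with at most $s$ nonzero entries and $\sum_jc_j=s$. This covers subsets, multisets and reweighted subsets. Put
$$H_c=\sum_jc_jX_jX_j^\top,$$
and let $\lambda_1(H_c)\ge\dots\ge\lambda_n(H_c)$ be its eigenvalues.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Given $X$ with $\mu(X)\le\varepsilon$ and $p=O_\varepsilon(n)$, it is NP-hard to distinguish the following cases.*

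**Yes.** *Some $n$ columns of $X$ form an orthonormal basis.*

**No.** *For every $s$ with $\theta=s/n\in[\varepsilon,1/\varepsilon]$, every $s$-selection $c$ satisfies*
$$\lambda_{\min(s,n)}(H_c)^{1/2}\le|1-\sqrt\theta|+\varepsilon, \tag{2}$$
$$\lambda_1(H_c)^{1/2}\ge1+\sqrt\theta-\varepsilon, \tag{3}$$
$$\tfrac1n\operatorname{tr}(xI+H_c)^{-1}\ge m_\theta(x)-\varepsilon\quad\text{for all }x\ge\varepsilon. \tag{4}$$

### 2.2 Sums of randomly rotated thin matrices

Call a matrix with $N$ rows *$\kappa$-thin* if deleting at most $\kappa N$ rows leaves squared Frobenius norm at most $\kappa N$.

Let $V$ and $\Lambda$ be finite sets, and let $n=N|V|$. Consider the random $n\times s$ matrix $M$ with row blocks
$$M_v=\sum_{\ell\in\Lambda}O_{v\ell}C_{v\ell},\qquad v\in V. \tag{5}$$
Here the $C_{v\ell}$ are deterministic $N\times s$ matrices, and the $O_{v\ell}$ are independent and Haar distributed on $SO(N)$. We count $\min(s,n)$ singular values for $M$.

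**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ and $B_0>0$ there is $\kappa\in(0,1)$ with the following property. Suppose that*

- *$N\ge1/\kappa$ and $\theta=s/n\in[\varepsilon,1/\varepsilon]$;*
- *$\sum_{v,\ell}\|C_{v\ell}\|_F^2\le s$;*
- *for all but at most $\kappa|V|$ indices $v$, every $C_{v\ell}$ is $\kappa$-thin.*

*Then the following statements hold.*

*(a) The expected number of singular values of $M$ that are at most $|1-\sqrt\theta|+\varepsilon$ is at least $\kappa n$.*

*(b) If also $\sum\|C_{v\ell}\|_F^2=s$ and $\mathbb E\operatorname{tr}(MM^\top)^2\le B_0n$, then the expected number of singular values that are at least $1+\sqrt\theta-\varepsilon$ is at least $\kappa n$.*

*(c) $\frac1n\mathbb E\operatorname{tr}(xI+MM^\top)^{-1}\ge m_\theta(x)-\varepsilon$ for all $x\ge\varepsilon$.*

It is essential that $\kappa$ does not depend on $|\Lambda|$. The proof is in Appendix B.

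### 2.3 Selecting a square submatrix

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Given $X$ with $p=3n$, $XX^\top=3I$ and $\mu(X)\le n^{-1/2+\varepsilon}$, it is NP-hard under randomised reductions to distinguish the following cases.*

**Yes.** *Some $n$ columns form an orthonormal basis.*

**No.** *Every set $T$ of $n$ columns has $\sigma_{\min}(X_T)\le n^{-1/2+\varepsilon}$.*

*Proof.* Take $m$ triples in $\{1,\dots,m\}$, where $3\mid m$ and each element lies in exactly three triples. Deciding whether some of them partition the ground set is NP-complete [11].

Let $N$ be a large fixed power of $m$, and put $n=mN$. For each triple $A$, choose an independent Haar orthonormal basis of
$$\mathbb R^A\otimes\mathbb R^N\subset\mathbb R^n .$$
The columns of $X$ are the vectors of all these bases. Then $XX^\top=3I$, and $\mu(X)=O(\sqrt{\log n/N})$ with high probability. An exact cover gives an orthonormal basis of $\mathbb R^n$.

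Suppose that there is no exact cover. Fix a set $T$ of $n$ columns, containing $k_A$ columns from the basis of $A$. Put $h=N/m$.

First assume that every $k_A$ is at most $h$ or at least $3N-h$. If the triples of the second kind were disjoint, there would be at most $m/3-1$ of them. This would give $|T|\le n-3N+mh<n$. So two of them intersect. They contribute more than $5N$ columns in a space of dimension at most $5N$, and $X_T$ is singular.

Otherwise, $h<k:=k_A<3N-h$ for some $A$. Condition on the other bases, and choose a $k$-dimensional space $Y$ orthogonal to the other $n-k$ selected columns. Project $Y$ onto $\mathbb R^A\otimes\mathbb R^N$. If this projection is not injective, then $X_T$ is singular. If it is injective, its image is a fixed $k$-dimensional subspace. Testing $X_T^\top$ on $Y$ then bounds $\sigma_{\min}(X_T)$ by the smallest singular value of a $k\times k$ corner of a Haar matrix in $O(3N)$. By Proposition A.2,
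$$\mathbb P\Big(\sigma_{\min}(X_T)^2\ge\frac{4m^2}N\Big)\le\exp\Big(-\frac{4m^2}N\cdot\frac{3hN}4\Big)=e^{-3n}.$$
There are at most $2^{3n}$ sets $T$. With high probability, all of them satisfy $\sigma_{\min}(X_T)\le2m/\sqrt N$. This gives the required bounds when $N$ is a large enough power of $m$.

Finally, a Haar matrix can be generated as a product of Householder reflections and a diagonal sign matrix. Rounding the normal vectors gives, in polynomial time, an exactly orthogonal rational matrix within $1/n$ in operator norm. The conclusions are preserved. ∎

Goreinov, Tyrtyshnikov and Zamarashkin [12] conjectured that every real $p\times n$ matrix with orthonormal columns has an $n\times n$ submatrix with smallest singular value at least $p^{-1/2}$. The case $n=2$ is proved in [22]. For the matrices of Theorem 3, the conjecture gives $\max_T\sigma_{\min}(X_T)\ge n^{-1/2}$. Thus the exponent in the No case is optimal if the conjecture holds.

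## 3 A reduction from Label Cover

### 3.1 The construction

A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Lambda$, and maps $\pi_e:\Sigma\to\Lambda$ for $e\in E$. Labels $a_u\in\Sigma$ and $\ell_v\in\Lambda$ satisfy the edge $e=uv$ if $\pi_e(a_u)=\ell_v$.

We use the following form of the PCP and parallel repetition theorems [2, 10, 21]. *For every $\delta>0$ there are constants $D,q$ and alphabets $\Sigma,\Lambda$ such that, on graphs of left degree $D$ and right degree $q$, it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most $\delta|E|$ edges.*

Let $r$ and $t_0$ be large constants. Put $N=qr$ and
$$n=N|V|=Dr|U|.$$
Number the edges at each vertex. The space $\mathbb R^n$ has one block $\mathbb R^N$ for each $v\in V$, and this block has one slot $\mathbb R^r$ for each edge at $v$. Similarly, at $u\in U$, a vector $f\in\mathbb R^{Dr}$ splits into pieces $f^{(e)}\in\mathbb R^r$, one for each edge at $u$.

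The reduction uses fixed orthogonal matrices $F_a$ of order $Dr$, and fixed matrices $O^{(i)}_\ell\in SO(N)$ indexed by a colour $i$ and a label $\ell$.

> **Algorithm 1.** *Construction of $X$.*
>
> 1. Colour $V$ greedily so that distinct vertices at distance at most $4t_0$ receive distinct colours. This uses a bounded number of colours.
> 2. Set $O_{v\ell}=O^{(i)}_\ell$, where $i$ is the colour of $v$.
> 3. For each $u\in U$, $a\in\Sigma$ and column $f$ of $F_a$, output one column as follows. For every edge $e=uv$, place $f^{(e)}$ in slot $e$ of block $v$ and apply $O_{v,\pi_e(a)}$. Add the $D$ resulting vectors.

The $Dr$ columns associated with $(u,a)$ form a *cloud*. Each cloud is orthonormal. Moreover, $p=|\Sigma|n$ and $\|X\|^2\le q|\Sigma|$.

If a labelling satisfies all edges, select the clouds $(u,a_u)$. In block $v$, these clouds occupy disjoint slots and undergo the same rotation $O_{v\ell_v}$. They therefore form an orthonormal basis of $\mathbb R^n$. This proves the Yes case.

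### 3.2 Choosing the fixed matrices

For any $c\ge0$, let $\widehat H_c$ be defined like $H_c$, but with an independent Haar matrix $O_{v\ell}$ for every pair $(v,\ell)$. The $F_a$ stay fixed.

**Lemma 4.** *Fix $D,q,\Sigma,\Lambda,t_0$ and $\varepsilon,L_0,\xi>0$. For all large $r$ there are rational choices of $F_a$ and $O^{(i)}_\ell$ such that, for every instance:*

1. *every piece of every column $f$ of every $F_a$ has $\|f^{(e)}\|^2\le2/D$;*
2. *$\mu(X)\le\varepsilon$;*
3. *$|\operatorname{tr}H_c^t-\mathbb E\operatorname{tr}\widehat H_c^t|\le\xi n$ for all $c\in[0,L_0]^p$ and $t\le t_0$.*

*Proof.* Rational matrices are dense in the orthogonal group, so it suffices to obtain each inequality with some slack.

Choose the $F_a$ independently from Haar measure. By concentration on the sphere, with probability tending to one, property 1 holds and all inner products between pieces from different $F_a$ are $o(1)$. Fix rational matrices with these properties. Then choose the $O^{(i)}_\ell$ independently from Haar measure.

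An inner product between columns from different clouds is a sum of a bounded number of terms $\langle O^{(i)}_\ell y,O^{(i)}_{\ell'}y'\rangle$, where $y,y'$ are pieces placed in slots. If $\ell=\ell'$, then either the slots differ or the pieces come from different $F_a$. The term is therefore zero or $o(1)$. If $\ell\ne\ell'$, the term exceeds any fixed positive threshold with probability $e^{-\Omega(r)}$. Only $O(r^2)$ different terms are possible, which proves property 2.

For property 3, let $\Pi_v$ project onto block $v$. The quantity
$$Z_v=N^{-1}\operatorname{tr}(\Pi_vH_c^t)$$
depends only on the ball of radius $2t_0$ around $v$. Colours in this ball are distinct, so $\mathbb EZ_v$ is the same as in the model $\widehat H_c$. Including colours, edge numberings and maps $\pi_e$, the number of possible balls is bounded independently of $r$.

For each ball, $Z_v$ is a sum of a bounded number of normalised traces of products of matrices of bounded norm and size $O(N)$. Hence it is $O(N^{-1/2})$-Lipschitz in the rotations, for the Frobenius norm. By Proposition A.1, it deviates from its mean by $\xi/4$ with probability $e^{-\Omega(N^2)}$.

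Also, $Z_v$ depends on $O(N)$ weights and is $O(1)$-Lipschitz in their maximum norm. A union bound over a net of size $e^{O(N)}$, all balls and all $t\le t_0$ gives $|Z_v-\mathbb EZ_v|\le\xi/2$ simultaneously. Sum over $v$. ∎

These matrices do not depend on the instance. Algorithm 1 is therefore a deterministic polynomial-time reduction.

### 3.3 Unsatisfiable instances give thin matrices

Let $c\ge0$ have at most $s$ nonzero entries, with $\sum c_j\le s\le n/\varepsilon$. In the independent model, multiply the selected columns by $\sqrt{c_j}$ and pad with zeros to obtain $s$ columns.

The resulting matrix $M$ has the form (5), with
$$MM^\top=\widehat H_c,\qquad\sum_{v,\ell}\|C_{v\ell}\|_F^2=\sum_jc_j.$$
The matrix $C_{v\ell}$ contains the weighted pieces that are rotated by $O_{v\ell}$.

**Lemma 5.** *Suppose that no labelling satisfies more than $\delta|E|$ edges. For all but a fraction $(2+1/\varepsilon)\delta^{1/4}$ of the vertices $v$, every $C_{v\ell}$ is $\delta^{1/4}$-thin.*

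*Proof.* Let $w_{ua}$ be the total weight of cloud $(u,a)$, and put $w_u=\sum_aw_{ua}$. Call $u$ *heavy* if $w_u>\delta^{-1/2}Dr$. Let $\phi_v$ be the fraction of edges at $v$ with a heavy endpoint. Markov's inequality and biregularity give
$$\operatorname{avg}_v\phi_v\le\delta^{1/2}/\varepsilon.$$

Delete the corresponding $\phi_vN$ rows of $C_{v\ell}$. By Lemma 4, the remaining squared Frobenius norm is at most $N\tau_v$, where
$$\tau_v=\max_\ell\frac2{qDr}\sum_{\substack{e=uv\\u\text{ not heavy}}}\ \sum_{a:\pi_e(a)=\ell}w_{ua}.$$
Give $v$ a label attaining this maximum. If $w_u>0$, give $u$ the label $a$ with probability $w_{ua}/w_u$. The expected fraction of satisfied edges is at least $\frac12\delta^{1/2}\operatorname{avg}_v\tau_v$. Thus $\operatorname{avg}_v\tau_v\le2\delta^{1/2}$. Apply Markov's inequality to $\phi_v+\tau_v$. ∎

### 3.4 Proof of Theorem 1

Since $\varepsilon$ is arbitrary, it suffices to prove (2)–(4) with error $2\varepsilon$. Choose the constants in the following order.

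- Take $\kappa$ from Theorem 2, with $B_0=(1+\varepsilon^{-1/2})^4+1$.
- Choose $\delta$ with $(2+1/\varepsilon)\delta^{1/4}\le\kappa$. This fixes $D,q,\Sigma,\Lambda$.
- Put $L_0=4/(\varepsilon^3\kappa)$.
- Let $\mathcal F$ be the set of functions on $[0,L_0q|\Sigma|]$ bounded by $1/\varepsilon$ and with Lipschitz constant at most $1/\varepsilon^2$. This set is compact. By polynomial approximation, choose $t_0\ge2$ and $\xi\le1$ so that property 3 of Lemma 4 implies
$$|\operatorname{tr}\varphi(H_c)-\mathbb E\operatorname{tr}\varphi(\widehat H_c)|\le\varepsilon\kappa n/2\qquad(\varphi\in\mathcal F,\ c\in[0,L_0]^p). \tag{6}$$
- Take $r$ large enough for Lemma 4 and for $N\ge1/\kappa$.

Consider an instance of value at most $\delta$ and an $s$-selection $c$. Obtain $c'$ by setting to zero all weights exceeding $L_0$. Then
$$\operatorname{rank}(H_c-H_{c'})\le s/L_0\le\varepsilon^2\kappa n/4. \tag{7}$$
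By Lemma 5, Theorem 2 applies to $\widehat H_{c'}$.

For (2), let $\varphi$ equal one up to $(|1-\sqrt\theta|+\varepsilon)^2$, vanish from $(|1-\sqrt\theta|+2\varepsilon)^2$ onwards, and be linear in between. Both traces in (6) include the same $\max(n-s,0)$ trivial zero eigenvalues. By Theorem 2(a), at least $\kappa n/2$ of the first $\min(s,n)$ eigenvalues of $H_{c'}$ lie below the second threshold. By (7) and interlacing, at least one such eigenvalue remains for $H_c$.

For (3), suppose that $\lambda_1(H_c)^{1/2}<1+\sqrt\theta-2\varepsilon$. Then $c_j\le\lambda_1(H_c)\le L_0$, so $c'=c$. Lemma 4 gives $\mathbb E\operatorname{tr}\widehat H_c^2\le B_0n$. Theorem 2(b) now contradicts (6) for the function that increases linearly from zero to one between $(1+\sqrt\theta-2\varepsilon)^2$ and $(1+\sqrt\theta-\varepsilon)^2$.

For (4), take $\varphi(\lambda)=1/(x+\lambda)$. Theorem 2(c), (6) and (7) give a total error of at most $\varepsilon+\varepsilon\kappa/2+\varepsilon\kappa/4\le2\varepsilon$. ∎

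## 4 Comparison with known algorithms

### 4.1 Restricted invertibility and sparsification

**Corollary 6.** *Fix $\eta>0$, and suppose that $X$ is promised to contain an orthonormal basis. Unless P = NP, no polynomial-time algorithm can always find either of the following:*

1. *for fixed $\theta\in(0,1)$, a set $T$ of $\lfloor\theta n\rfloor$ columns with $\sigma_{\min}(X_T)\ge1-\sqrt\theta+\eta$;*
2. *for fixed $\theta>1$, a $\lceil\theta n\rceil$-selection with*
$$\frac{\lambda_1(H_c)}{\lambda_n(H_c)}\le\Big(\frac{\sqrt\theta+1}{\sqrt\theta-1}\Big)^2-\eta.$$

*Proof.* For small $\varepsilon$, either output would rule out the No case of Theorem 1, by (2) and (3). ∎

Both thresholds are attained. Under the promise, linear programming finds $c\ge0$ with $H_c=I$. Regard its rational weights as multiplicities. The greedy algorithms of [24] and [3], which need only inspect distinct columns, then achieve the two bounds with $\eta=0$.

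### 4.2 Maximum volume

**Corollary 7.** *For every fixed $b\in(1,\sqrt e)$, it is NP-hard to approximate $\max_{|T|=n}|\det X_T|$ within a factor $b^n$.*

*Proof.* In the No case, let $\theta\ge1$ and integrate (4) from $\varepsilon$ to $y=\varepsilon^{-1/2}$. Since $\operatorname{tr}H_c=\theta n$,
$$\begin{aligned}
\tfrac1n\log\det H_c
&\le\log(y+\theta)-\int_\varepsilon^ym_\theta(x)\,dx+\varepsilon y\\
&\le\int\log(\varepsilon+\lambda)\,d\mathrm{MP}_\theta(\lambda)+(\theta+1)\sqrt\varepsilon.
\end{aligned} \tag{8}$$
As $\varepsilon\to0$, the last expression tends to $\theta\log\theta-(\theta-1)\log(\theta-1)-1$, which is $-1$ at $\theta=1$. In the Yes case, the largest determinant is one. ∎

Nikolov's algorithm [18] achieves $e^{n/2+o(n)}$. The optimal base is therefore exactly $\sqrt e$.

### 4.3 Optimal design

In D-, A- and E-optimal design, one chooses $s$ vectors, with repetition. The respective aims are to maximise $\det(H_c)^{1/n}$, minimise $\operatorname{tr}H_c^{-1}$, and maximise $\lambda_n(H_c)$.

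**Corollary 8.** *Let $s=\theta n$ for a fixed integer $\theta\ge2$. Approximation within any constant smaller than the following factors is NP-hard.*

| Criterion | Factor | Algorithm attaining it |
|---|---|---|
| D | $e(1-1/\theta)^{\theta-1}$ | [15, 23] |
| A | $\theta/(\theta-1)$ | [15, 19] |
| E | $(1-1/\sqrt\theta)^{-2}$ | [15] |

*Proof.* In the Yes case, repeating the basis gives $H_c=\theta I$. In the No case, use (8), (4) and (2), respectively, together with $m_\theta(0+)=1/(\theta-1)$. ∎

## 5 Conclusion and perspectives

For the criteria considered here, the Marchenko–Pastur law gives the exact worst-case limit of efficient column selection, unless P = NP. Two questions remain open.

- **Square submatrices.** Theorem 3 uses randomness, while Theorem 1 gives deterministic hardness within every constant factor. Can the polynomial gap be obtained deterministically? Lowering the No threshold below $n^{-1/2}$ would require a counterexample to the conjecture of [12].
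- **Small sets of columns.** Theorem 1 concerns $s$ proportional to $n$. It does not determine the best attainable value of $1-\sigma_{\min}(X_T)$ when $s=o(n)$, where coherence bounds such as those of [5] are most informative.

## A Two facts about Haar measure

**Proposition A.1** ([17, Chapter 5]). *Let $Z$ be a real function of independent Haar matrices in $SO(N)$, $N\ge3$. If $Z$ is $b$-Lipschitz for the Euclidean sum of the Frobenius norms, then*
$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2e^{-c_0Nt^2/b^2},$$
*where $c_0>0$ is absolute. In particular, $\operatorname{Var}Z=O(b^2/N)$.*

**Proposition A.2.** *If $Z$ is a $k\times k$ corner of a Haar matrix in $O(m)$, with $0<k<m$, then*
$$\mathbb P(\sigma_{\min}(Z)^2\ge t)\le(1-t)^{k(m-k)/2},\qquad0<t<1.$$

*Proof.* Complementary corners have the same smallest singular value, so assume $k\le m/2$. By [9], the squared singular values have density on $[0,1]^k$ proportional to
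$$\prod_i\lambda_i^{-1/2}(1-\lambda_i)^{(m-2k-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$
In the integral over $[t,1]^k$, substitute $\lambda_i=t+(1-t)u_i$ and use $\lambda_i\ge u_i$. The powers of $1-t$ add up to $k(m-k)/2$. ∎

## B Proof of Theorem 2

Put
$$K_v=\sum_\ell C_{v\ell}^\top C_{v\ell},\qquad K=\sum_vK_v=\mathbb EM^\top M.$$
Let $\iota_v:\mathbb R^N\to\mathbb R^n$ be the inclusion of block $v$, and let $\|\cdot\|_1$ denote the trace norm. For $\operatorname{Im}\zeta>0$, write
$$\mathcal G(\zeta)=\begin{pmatrix}-\zeta I&M\\M^\top&-\zeta I\end{pmatrix}^{-1}=\begin{pmatrix}G&W\\W^\top&R\end{pmatrix}.$$
Thus $G=\zeta(MM^\top-\zeta^2I)^{-1}$ and $R=\zeta(M^\top M-\zeta^2I)^{-1}$. Define
$$\hat g_v=N^{-1}\operatorname{tr}(\iota_v^\top G\iota_v),\qquad g_v=\mathbb E\hat g_v,\qquad\bar R=\mathbb ER.$$

### B.1 Thinness gives the Dyson equations

**Lemma B.1.** *Suppose that $N\ge3$, all $C_{v\ell}$ are $\kappa$-thin, and $\|K\|\le L$ with $L\ge1$. If $\operatorname{Im}\zeta\ge\eta$ and $0<\eta\le1$, then*
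$$\Big\|I+\Big(\zeta I+\sum_vg_vK_v\Big)\bar R\Big\|_1+\sum_v\Big|N+g_v\big(N\zeta+\operatorname{tr}(K_v\bar R)\big)\Big| \tag{9}$$
*is $O\big((\kappa+\sqrt L/N)\eta^{-4}\operatorname{tr}K\big)$, with an absolute constant.*

*Proof.* Fix $v,\ell$, and abbreviate $O=O_{v\ell}$, $C=C_{v\ell}$, $\iota=\iota_v$. For a deterministic complex $s\times s$ matrix $B$ with $\|B\|\le1$, set
$$S_B=O^\top\iota^\top WBC^\top,\qquad P=O^\top\iota^\top G\iota O,\qquad Q=CRBC^\top.$$
For antisymmetric $A$, the derivative of $S_B$ along $Oe^{tA}$ at $t=0$ is
$$-AS_B-PAQ+S_IAS_B.$$
Its expectation vanishes by Haar invariance. Take the $(i,j)$ entry with $A=e_ie_j^\top-e_je_i^\top$, and sum over $i,j$. This gives
$$(N-1)\mathbb E\operatorname{tr}S_B=\mathbb E\big[-\operatorname{tr}P\operatorname{tr}Q+\operatorname{tr}(PQ^\top)+\operatorname{tr}S_I\operatorname{tr}S_B-\operatorname{tr}(S_IS_B^\top)\big]. \tag{10}$$
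Since $\|\mathcal G\|\le1/\eta$, the second and fourth terms have modulus at most $\eta^{-2}\|C\|_F^2$.

Thinness controls the third term. Split $C=C'+C''$ by rows, with $\operatorname{rank}C'\le\kappa N$ and $\|C''\|_F^2\le\kappa N$. Let $W_0$ be defined like $W$ after removing the summand $OC$ from $M_v$. It is independent of $O$, and the resolvent identity gives $\|W-W_0\|_F\le\sqrt2\,\eta^{-2}\|C\|_F$. Consequently,
$$\begin{aligned}
|\operatorname{tr}(O^\top\iota^\top WBC'^\top)|&\le\eta^{-1}\sqrt{\kappa N}\,\|C\|_F,\\
|\operatorname{tr}(O^\top\iota^\top(W-W_0)BC''^\top)|&\le\eta^{-2}\sqrt{2\kappa N}\,\|C\|_F,\\
\mathbb E|\operatorname{tr}(O^\top\iota^\top W_0BC''^\top)|^2&\le\eta^{-2}N^{-1}\|C\|_F^2.
\end{aligned}$$
Hence $\mathbb E|\operatorname{tr}S_B|^2=O((\kappa N+N^{-1})\eta^{-4}\|C\|_F^2)$. Insert this in (10), use the Cauchy–Schwarz inequality, and sum over $\ell$:
$$\mathbb E\operatorname{tr}(M_v^\top\iota_v^\top WB)=-\mathbb E\big[\hat g_v\operatorname{tr}(K_vRB)\big]+O\big((\kappa+N^{-1})\eta^{-4}\operatorname{tr}K_v\big). \tag{11}$$

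Since $\|K_v\|\le L$ for every $v$, the map from all the rotations to $M$ is $\sqrt L$-Lipschitz in Frobenius norm. Thus $\hat g_v$ is $\eta^{-2}\sqrt{2L/N}$-Lipschitz. By Proposition A.1, its standard deviation is $O(\eta^{-2}\sqrt L/N)$. We may therefore replace $\hat g_v$ by $g_v$ in (11), within the claimed error.

Finally,
$$M^\top W=I+\zeta R,\qquad MW^\top=I+\zeta G.$$
Summing (11) over $v$ and taking the supremum over $B$ bounds the first term of (9). Taking $B=I$ for each $v$ bounds the second. ∎

### B.2 Truncation

Suppose that Theorem 2 fails. Then one of (a), (b), (c) fails along a sequence of models with $\kappa\to0$. All asymptotic notation below refers to this sequence, with $\varepsilon$ and $B_0$ fixed.

For $L\ge1$, let
$$b_L=N\,\#\{v:\operatorname{tr}K_v>LN\}+\#\{j:\lambda_j(K)>L\}.$$
Summing over $L=1,2,4,\dots$ gives $\sum_LLb_L\le4\operatorname{tr}K=O(n)$. We can therefore choose $L\le\kappa^{-1/2}$ with $Lb_L=o(n)$.

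Set block $v$ to zero if $\operatorname{tr}K_v>LN$ or if some $C_{v\ell}$ is not thin. Also multiply all $C_{v\ell}$ on the right by the spectral projection of the original $K$ onto $[0,L]$. This changes $M$ by a matrix of rank at most
$$b=b_L+\kappa n=o(n/L).$$

In case (b), Jensen's inequality shows that both $\operatorname{tr}K^2$ and $\sum_v(\operatorname{tr}K_v)^2/N$ were at most $\mathbb E\operatorname{tr}(MM^\top)^2\le B_0n$. By Cauchy–Schwarz, the truncation decreases $\operatorname{tr}K$ by at most $2\sqrt{bB_0n}=o(n)$.

Keep the same notation for the truncated model. All its coefficient matrices are thin, and
$$\|K\|\le L,\qquad\operatorname{tr}K_v\le LN,\qquad\operatorname{tr}K\le s. \tag{12}$$
In case (b), we also have $\operatorname{tr}K=s-o(n)$. By interlacing, the expected number of singular values counted in the failing statement (a) or (b) is $o(n/L)$. The normalised trace in (c) has changed by $o(1)$.

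### B.3 Scalar equations

Consider first cases (a) and (b). Put $\gamma=\varepsilon/2$.

- In case (a), let $\sigma=|1-\sqrt\theta|+\gamma$. Form $\widetilde M$ by raising all singular values below $\sigma+\gamma$ to that value.
- In case (b), let $\sigma=1+\sqrt\theta-\gamma$. Form $\widetilde M$ by lowering all singular values above $\sigma-\gamma$ to that value.

In both cases $\mathbb E\operatorname{rank}(M-\widetilde M)=o(n/L)$. The resolvent $\widetilde{\mathcal G}$ associated with $\widetilde M$ satisfies $\|\widetilde{\mathcal G}(\sigma+i\eta)\|\le1/\gamma$ for all $\eta\ge0$. For fixed $\eta\in(0,1]$, we can therefore write
$$\mathbb E\mathcal G(\sigma+i\eta)=\mathbb E\widetilde{\mathcal G}(\sigma)+\mathcal E_1+\mathcal E_2,$$
where
$$\|\mathcal E_1\|\le\eta/\gamma^2,\qquad\|\mathcal E_2\|\le2/\eta,\qquad\|\mathcal E_2\|_1=o(n/L).$$

By Lemma B.1, expression (9) is $o(n)$ at $\zeta=\sigma+i\eta$. For complex numbers $z_v$, we have $\|\sum_vz_vK_v\|\le L\max_v|z_v|$. This and (12) show that removing $\mathcal E_2$ changes (9) by $O_\eta(L\|\mathcal E_2\|_1)=o(n)$.

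Next remove $\mathcal E_1$ and replace $\zeta$ by $\sigma$. This changes (9) by $O(\eta n)$, with a constant independent of $L$ and $\eta$, because $\sum_v\|K_v\|_1\le s$. As $\eta$ is arbitrary, (9) is $o(n)$ at $\zeta=\sigma$, when $g_v$ and $\bar R$ are computed from $\widetilde M$. We use these real quantities from now on.

In case (c), failure can occur only for $\varepsilon\le x\le1/\varepsilon$, since $m_\theta(x)\le1/x$. Take $\sigma=\sqrt x$ and $\zeta=i\sigma$. Lemma B.1 directly shows that (9) is $o(n)$.

In all three cases, $\bar R$ has a real orthonormal eigenbasis $u_1,\dots,u_s$, with eigenvalues $h_j$. For a row $i$ in block $v$, define
$$g_i=g_v,\qquad a_{ij}=u_j^\top K_vu_j/N\ge0.$$
Then $\sum_{i,j}a_{ij}=\operatorname{tr}K$. Introduce the real numbers
$$y_i=1+\zeta g_i,\qquad z_j=1+\zeta h_j.$$
Taking diagonal entries in (9) gives
$$\sum_i\Big|y_i+\sum_ja_{ij}g_ih_j\Big|+\sum_j\Big|z_j+\sum_ia_{ij}g_ih_j\Big|=o(n). \tag{13}$$

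The formulas for $G$ and $R$ give the following signs.

- In case (a) with $s\le n$, we have $h_j>0$, $z_j>1$ and $y_i\ge0$. Replace each positive $g_i$ by zero, updating $y_i$. This preserves (13), because the original error in such a row is at least $1+\sum_ja_{ij}g_ih_j$. We may thus assume $0\le y_i\le1$.
- In case (a) with $s>n$, the same statements hold with rows and columns exchanged.
- In case (b), all $y_i$ and $z_j$ are nonpositive.
- In case (c), all $y_i$ and $z_j$ lie in $[0,1)$.

In each case, the products $g_ih_j$ are real and have a common sign. Put
$$f^0_{ij}=a_{ij}|g_ih_j|=\sigma^{-2}a_{ij}|1-y_i|\,|1-z_j|. \tag{14}$$
By (13), the row and column sums of $f^0$ equal $|y_i|$ and $|z_j|$, up to total error $o(n)$. Scale down the rows whose sums are too large, and then do the same for columns. We obtain $0\le f\le f^0$ with
$$\sum_jf_{ij}\le|y_i|,\qquad\sum_if_{ij}\le|z_j|,\qquad\sum_{i,j}(f^0_{ij}-f_{ij})=o(n).$$
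The total slack in the first two families of inequalities is $o(n)$. Moreover, summing over the support of $f$,
$$\sum_{i,j}\frac{f_{ij}}{|y_i|}\le n,\qquad\sum_{i,j}\frac{f_{ij}}{|z_j|}\le s. \tag{15}$$

### B.4 The three inequalities

**Case (a).** Suppose that $s\le n$. For $y,w,\rho\in(0,1)$, Hölder's inequality gives
$$\frac{(1-\rho)^3}{(1-y)(1-w)}+\frac{\rho^3}{yw}\ge1.$$
On the support of $f$, take $y=y_i$ and $w=1/z_j$, and multiply by $f_{ij}/z_j$. By (14),
$$\frac{(1-\rho)^3a_{ij}}{\sigma^2}\ge\frac{f_{ij}}{z_j}-\rho^3\frac{f_{ij}}{y_i}.$$
Since $z_j>1$, we have $\sum f_{ij}/z_j=s-o(n)$. Summing and using (12) and (15),
$$\frac{(1-\rho)^3s}{\sigma^2}\ge s-\rho^3n-o(n).$$
Choose $\rho=(1-\varepsilon/4)\sqrt\theta$. Then $\rho^3n\le\rho s$ and $1-\rho\ge\varepsilon/4$. It follows that
$$\sigma\le1-\rho+o(1)\le1-\sqrt\theta+\varepsilon/4+o(1),$$
contrary to the definition of $\sigma$.

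If $s>n$, exchanging rows and columns gives $(1-\rho)^3s/\sigma^2\ge n-\rho^3s-o(n)$. With $\rho=(1-\varepsilon/4)/\sqrt\theta$, we obtain $\sigma\le\sqrt\theta-1+\varepsilon/4+o(1)$, again a contradiction.

**Case (b).** For $Y,Z>0$ and $\rho\in(0,1)$, the Cauchy–Schwarz and Hölder inequalities give
$$\frac1{(1+Y)(1+Z)}\le\frac1{(\sqrt Y+\sqrt Z)^2}\le\frac{\rho^3}Y+\frac{(1-\rho)^3}Z.$$
Apply this with $Y=|y_i|$ and $Z=|z_j|$. By (14) and (15),
$$s-o(n)=\sum_{i,j}a_{ij}\le\sigma^2\big(\rho^3n+(1-\rho)^3s\big)+o(n).$$
For $\rho=\sqrt\theta/(1+\sqrt\theta)$, the expression in parentheses equals $s/(1+\sqrt\theta)^2$. Hence $\sigma\ge1+\sqrt\theta-o(1)$, a contradiction.

**Case (c).** Put $\alpha=n^{-1}\sum f_{ij}$. Then $\alpha<\min(1,\theta)$, and
$$\alpha=\frac1n\sum_iy_i-o(1)=1-\frac xn\mathbb E\operatorname{tr}(xI+MM^\top)^{-1}-o(1). \tag{16}$$
We claim that $\alpha\le1-xm_\theta(x)$. We may assume $\alpha>0$.

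Under the probability distribution $f_{ij}/(\alpha n)$, (15) bounds the means of $1/y_i$ and $1/z_j$ by $1/\alpha$ and $\theta/\alpha$. The function $t\mapsto\log(t/(t-1))$ is convex and decreasing on $(1,\infty)$. Apply Jensen's inequality to this function and then to the exponential. Together with (14), this yields
$$s\ge\sum_{i,j}a_{ij}\ge x\sum_{i,j}\frac{f_{ij}}{(1-y_i)(1-z_j)}\ge\frac{x\alpha n}{(1-\alpha)(1-\alpha/\theta)}.$$
Thus $(1-\alpha)(\theta-\alpha)\ge x\alpha$, and (1) proves the claim. By (16),
$$\tfrac1n\mathbb E\operatorname{tr}(xI+MM^\top)^{-1}\ge m_\theta(x)-o(1).$$
This contradicts the failure of (c) and completes the proof. ∎
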